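# Non-Redundancy Determines the Query Complexity of Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who cannot write down the rules of a scheduling problem can often tell whether a fragment of a schedule breaks one. Constraint acquisition learns the rules exactly from such *partial queries*. For a constraint language on $n$ variables, the number of queries needed is known to be at least its non-redundancy $\mathrm{NRD}$, and at most its chain length times $O(\log n)$. These two parameters have recently been separated. We show that the lower bound is tight up to logarithmic factors: for every finite language of arity $r$, a zero-error randomized learner makes $O(\mathrm{NRD}\cdot\log^{r+1}n)$ queries in expectation. The learner combines an arbitrary constraint solver with binary search along one random order of the variables. The result extends to general sets of candidate constraints. In that generality we also determine the worst-case cost of determinism, which is quadratic in the non-redundancy, up to logarithmic factors.

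## 1 Introduction

Suppose we want a constraint model of a hospital's shift rules. The head nurse may be unable to list them. But if we show her the shifts of a few employees, she can say whether some rule is already broken. Such a question is a *partial query* [4]. The task is to find, with few queries, a set of constraints that has the same solutions as the hidden one.

The learner need not discover every hidden constraint. Once it knows that $x=y$ and $y=z$, the constraint $x=z$ adds nothing. Bessiere, Carbonnel and Katsirelos [3] measured this effect with two parameters. The *non-redundancy* $\mathrm{NRD}$ is the size of the largest set of constraints in which none follows from the others. The *chain length* $\mathrm{CL}$ is the length of the longest sequence in which none follows from the earlier ones. They showed that every finite language needs $\Omega(\mathrm{NRD})$ queries, and that $O(\mathrm{CL}\cdot\log n)$ queries suffice. This leaves the complexity undetermined whenever the parameters are far apart. Our goal is to determine it for all languages.

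The difficulty is that the learner does not choose which constraint it discovers. Each discovery is new when it is made, but a later one may make it obsolete. A learner can therefore follow a long chain even though a few constraints would describe the answer.

**Contributions.** We give a zero-error randomized learner that makes
$$O\big(\min\{\mathrm{NRD}\cdot\log^{r}n,\ \mathrm{CL}\}\cdot\log n\big)$$
queries in expectation, for every finite language of arity $r$ (Theorem 3). Thus non-redundancy determines the randomized query complexity up to logarithmic factors. The learner does not need to know either parameter, and it runs in polynomial time given a constraint solver.

The main step concerns how a rejected assignment is explained. We order the variables at random, once, and always look for the first violated constraint in the induced colexicographic order. We prove that the *entire set* of possible explanations then has expected size $O(\mathrm{NRD}\cdot\log^r n)$. This bounds the number of rejections, however the assignments are chosen. A separate argument, based on Turán's theorem, bounds the number of acceptances.

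The analysis applies to any set of candidate constraints, whether or not it comes from a fixed language. There it can improve on the chain-length bound by an arbitrarily large polynomial factor. We also show that deterministic learners can achieve roughly $\mathrm{NRD}^2$ queries, and that some candidate sets require this many (Theorem 4).

## 2 Related Work

Partial queries extend Angluin's membership queries [1]. They were introduced together with the QuAcq algorithm [4], whose outline we keep: propose an assignment, discard candidates if it is accepted, and locate a violated constraint if it is rejected. Finding a preferred conflict by divide and conquer goes back to Junker [14]. To our knowledge, the bounds of [3] are the best general ones in terms of the language.

Brakensiek and Guruswami [5] proved that non-redundancy determines the size of unweighted CSP sparsifiers, up to logarithmic factors, while chain length governs the weighted case. A sparsifier is built from a known instance, so their results do not give a query algorithm. Brakensiek, Guruswami and Putterman [7] recently separated the two parameters.

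Both parameters are familiar in learning theory. View each constraint as the indicator of the assignments that violate it. Then they are the star number and the eluder dimension of this class, centered at the zero function [15]. Chains bound the mistakes of one-sided learners such as the closure algorithm [13]. Syed, Slivkins and Mishra [18] call such learners *safe*, and call the chain length the *diameter*. The $\mathrm{CL}$ term in our bound comes from the same counting argument.

Our range bound uses backwards analysis [9, 10, 17]. In its standard form, this shows that if $m$ constraints are scanned in uniformly random order, then $O(\mathrm{NRD}\cdot\log m)$ of them, in expectation, are not implied by their predecessors. Partial queries give no evident access to such an order. For a fixed assignment, they are independent-set queries to the hypergraph of violated constraints [2]. With those, even estimating the number of edges of a graph can take polynomially many queries [8]. We therefore analyze an order induced by the variables.

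## 3 Problem Formulation and Preliminaries

Let $V$ be a set of $n\ge2$ variables over a finite domain $D$. A *constraint* consists of a nonempty *scope* $Y\subseteq V$ and a set of allowed assignments to $Y$. A *network* $N$ is a set of constraints, and its *solutions* are the assignments in $D^V$ that satisfy all of them. We say that $N$ *implies* $c$ if every solution of $N$ satisfies $c$. Two networks are *equivalent* if they have the same solutions. We write $N[Y]$ for the constraints of $N$ whose scopes are contained in $Y$.

The learner knows a set $B$ of $m$ candidate constraints, called the *bias*. Its *arity* $r$ is the largest size of a scope. An unknown *target* $T\subseteq B$ is fixed in advance. The partial query $\mathrm{ask}(a,Y)$ returns "yes" if $a$ satisfies $T[Y]$, and "no" otherwise. Only the values of $a$ on $Y$ matter. The learner must output a subset of $B$ equivalent to $T$.

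Let $R(B)$ be the optimal expected number of queries, on the worst target, among randomized learners that are always correct. Let $\mathrm{Det}(B)$ be the same quantity for deterministic learners.

A *language* $\Gamma$ is a finite set of relations over $D$. It defines the bias $B_{\Gamma,n}$ of all applications of these relations to $n$ variables. In asymptotic statements about a language, $\Gamma$ is fixed, so $m=O(n^r)$.

**Definition 1.** A network is *non-redundant* if each of its constraints has a *witness*: an assignment that violates this constraint and satisfies all the others. $\mathrm{NRD}(N)$ is the largest size of a non-redundant subset of $N$. $\mathrm{CL}(N)$ is the largest length of a sequence in $N$ in which no constraint is implied by its predecessors.

Both parameters are monotone in $N$, and $\mathrm{NRD}\le\mathrm{CL}$. We write $d=\mathrm{NRD}(B)$ and assume $d\geq1$, since otherwise all targets are equivalent.

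One more parameter accounts for learning on a single scope $Y$. Call two assignments to $Y$ *alike* if they violate the same members of $B[Y]$. Let $\kappa$ be the largest number of classes of alike assignments, over all scopes $Y$ in $B$. Since $\kappa\le|D|^r$, it is a constant for every fixed language.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $B$ | bias | $n$ | number of variables |
| $T$ | target | $m$ | number of candidates |
| $d$ | $\mathrm{NRD}(B)$ | $r$ | arity |
| $\kappa$ | classes per scope | $H_j$ | $\sum_{i=1}^j 1/i$, with $H_0=0$ |

*Table 1: Notation.*

## 4 Solver with Locator

Our algorithm, SWL, maintains a set $K$ of constraints known to follow from the target, and a set $U$ of undecided candidates. In each round it proposes an assignment that satisfies $K$ and violates a member of $U$. An acceptance shrinks $U$, and a rejection enlarges $K$.

Either kind of progress can be slow. Acceptances might remove one candidate at a time, and rejections might reveal a long sequence of slightly stronger constraints. We use a separate source of randomness against each obstacle.

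### 4.1 The meta-algorithm

The algorithm has two components. The first, `solver`, takes a network $K$ and a constraint $c$. It returns a solution of $K$ that violates $c$, or reports that $K$ implies $c$. Any fixed rule for choosing among such solutions will do. The second component explains rejections.

**Definition 2.** A `locator` draws a random seed once and is deterministic thereafter. Given an assignment $a$ that is not a solution of $T$, it makes partial queries and returns the scope of a constraint of $T$ violated by $a$. Its **cost** is the largest number of queries in one call. Its **range**, for a given target and seed, is the set of scopes it returns as $a$ runs over all non-solutions.

**Algorithm 1: SWL ("Solver with Locator").** Set $K=\emptyset$ and $U=B$, draw the seed of `locator`, and repeat the following.

1. Remove from $U$ every constraint implied by $K$. If $U=\emptyset$, output $K$.
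2. Draw $c$ uniformly from $U$, and let $a=\texttt{solver}(K,c)$.
3. If $\mathrm{ask}(a,V)$ is "yes", remove from $U$ every constraint violated by $a$.
4. Otherwise, let $Y=\texttt{locator}(a)$. Query one representative of each class of alike assignments to $Y$. Let $K_Y$ be the set of members of $B[Y]$ satisfied by all accepted representatives, and add $K_Y$ to $K$.

A *round* is an iteration that reaches Step 2. It is *positive* or *negative* according to the answer in Step 3.

### 4.2 Provable guarantees

We first state a guarantee in terms of the cost and range of `locator`.

**Theorem 1.** *Suppose `locator` has cost $q$, and its range on target $T$ has expected size $\Lambda$. Then SWL always outputs a network equivalent to $T$, and its expected number of queries is at most*
$$2dH_m+(q+\kappa+2)\,\min\{\Lambda,\ \mathrm{CL}(T)\}. \tag{1}$$

*Remark.* There are at most $2m$ rounds, each with at most $m+1$ calls to `solver`. For a fixed language, a call amounts to solving $K$ with the scope of $c$ pinned to each forbidden tuple in turn. So SWL runs in polynomial time whenever `locator` does and the language with constants is tractable. In general an NP oracle suffices.

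*Overview of the proof.* A negative round learns everything about its scope, so no scope is returned twice. For positive rounds, consider all assignments that `solver` might propose in the current round and that would be accepted. If they typically violated few undecided candidates, many of them would be witnesses for a single non-redundant set. Hence each round either is likely to be negative or removes a substantial part of $U$ in expectation.

*Full proof.* We claim that in Step 4,
$$T[Y]\subseteq K_Y\quad\text{and}\quad T\text{ implies every member of }K_Y. \tag{2}$$
The inclusion holds because accepted representatives satisfy $T[Y]$. For the second part, let $s$ be a solution of $T$. Its restriction to $Y$ is alike to some representative. That representative satisfies $T[Y]$, so it is accepted, so it satisfies $K_Y$. Therefore $s$ satisfies $K_Y$ as well.

Next we count the negative rounds; call their number $N^-$. In the $j$-th one, the proposed assignment $a_j$ violates some $c_j\in T$ whose scope is the returned set $Y_j$. By (2), $a_j$ satisfies $T[Y_i]$ for all $i<j$. Thus the scopes $Y_j$ are distinct, and $c_j$ is not implied by $c_1,\dots,c_{j-1}$. Consequently
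$$\mathbb E[N^-]\le\min\{\Lambda,\ \mathrm{CL}(T)\}. \tag{3}$$

Each positive round removes $c$ from $U$, so there are at most $2m$ rounds in total. A member of $T$ is never removed in Step 3. It must therefore be removed in Step 1, so the final $K$ implies it. Together with (2), this proves correctness.

It remains to bound the expected number of rounds. Condition on the seed and on the history up to Step 2 of some round. For $c\in U$, put $a_c=\texttt{solver}(K,c)$. Define
$$G=\{c\in U:\ a_c\text{ is a solution of }T\},\qquad g=|G|,\qquad u=|U|.$$
The round is positive with probability $p=g/u$.

We claim that
$$\sum_{c\in G}\big|\{c'\in U:\ a_c\text{ violates }c'\}\big|\ \ge\ \frac{g^2}{2d}. \tag{4}$$
Assume $g>0$. Form a graph on $G$ by joining distinct $c,c'$ whenever $a_c$ violates $c'$ or $a_{c'}$ violates $c$. Let $e$ be its number of edges. An independent set is non-redundant, with witnesses $a_c$, so it has size at most $d$. By Turán's theorem, there is an independent set of size at least $g^2/(g+2e)$. Hence $g+2e\ge g^2/d$. Since each $a_c$ also violates $c$, the left side of (4) is at least $g+e$. This proves (4).

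Use $H_{|U|}$ as a potential. It starts at $H_m$, stays nonnegative and never increases. Removing $j$ of $u$ elements lowers it by at least $j/u$. By (4), its conditional expected decrease in this round is at least
$$\frac1u\cdot\frac1u\cdot\frac{g^2}{2d}=\frac{p^2}{2d}.$$
Write $p_t$ for the value of $p$ in round $t$. Summing over the rounds that occur gives
$$\mathbb E\sum_t p_t^2\le 2dH_m,\qquad \mathbb E\sum_t(1-p_t)=\mathbb E[N^-].$$
Since $1\le p^2+2(1-p)$ for every $p$, the expected number of rounds is at most $2dH_m+2\,\mathbb E[N^-]$. Every round makes one query in Step 3, and a negative round makes at most $q+\kappa$ more. Now (1) follows from (3). ∎

## 5 A Locator with Small Range

The seed of our locator is a uniformly random ordering $v_1,\dots,v_n$ of the variables. Let $P_i=\{v_1,\dots,v_i\}$, and give each set $Y\subseteq V$ the *weight*
$$w(Y)=\sum_{i:\,v_i\in Y}2^i .$$
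Distinct sets have distinct weights. For the given non-solution $a$, call $Y$ *bad* if $\mathrm{ask}(a,Y)$ is "no". Every superset of a bad set is bad.

> **`FirstScope`.** Start with $Z=\emptyset$ and $j=n$. By binary search, find the least $i\in\{1,\dots,j\}$ such that $Z\cup P_i$ is bad. Add $v_i$ to $Z$ and set $j=i-1$. If $Z$ is bad, return it. Otherwise repeat the search.

**Claim 1.** *`FirstScope` returns the lightest scope of a target constraint violated by $a$. Its cost is at most $r(\lceil\log_2n\rceil+1)$.*

*Proof.* Let $Y^*$ be that scope. No set lighter than $Y^*$ is bad. We show that the procedure collects the elements of $Y^*$ in decreasing order of index.

Suppose $Z\subsetneq Y^*$ consists of the $|Z|$ elements of $Y^*$ with the largest indices, and let $v_i$ be the next one. Then $i\le j$, and $Z\cup P_i$ is bad because it contains $Y^*$. On the other hand,
$$w(Z\cup P_{i-1})<w(Z)+2^i\le w(Y^*),$$
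so $Z\cup P_{i-1}$ is not bad. The search therefore finds $i$.

Proper subsets of $Y^*$ are not bad, so the procedure stops exactly when $Z=Y^*$. There are at most $r$ iterations, each with one binary search and one further query. ∎

The next theorem is the main step of the paper. The order on scopes is far from uniform, since scopes that share a variable have strongly correlated weights. However, each scope is the heaviest member of a product family within which it is uniformly distributed, and this suffices.

**Theorem 2.** *For every target $T$ of arity at most $r$, the range of `FirstScope` has expected size at most*
$$\mathrm{NRD}(T)\sum_{k=1}^rH_n^k .$$

*Proof.* Fix $k\le r$ and positions $0=i_0<i_1<\dots<i_k\le n$. Put $g_j=i_j-i_{j-1}$ and $Y=\{v_{i_1},\dots,v_{i_k}\}$. We will show that
$$\Pr[Y\text{ is in the range}]\ \le\ \frac{\mathrm{NRD}(T)}{g_1g_2\cdots g_k}. \tag{5}$$

Condition on the unordered blocks
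$$W_j=\{v_i:\ i_{j-1}<i\le i_j\},\qquad j=1,\dots,k.$$
A *transversal* is a set consisting of one variable from each block. The orders inside the blocks are independent and uniform, and $Y$ takes the last variable of each block. Hence $Y$ is uniform among the $g_1\cdots g_k$ transversals, and it is always the heaviest of them.

Call a transversal $Y'$ *essential* if some assignment violates a target constraint with scope $Y'$ while satisfying every target constraint whose scope is a different transversal. This property depends only on $T$ and the unordered blocks.

There are at most $\mathrm{NRD}(T)$ essential transversals. Indeed, choose such an assignment and such a violated constraint for each one. Each chosen assignment violates its own constraint and satisfies all the other chosen constraints. So the chosen constraints form a non-redundant subset of $T$.

If $Y$ is in the range, then by Claim 1 some assignment violates a target constraint with scope $Y$ and no target constraint with a lighter scope. All other transversals are lighter, so $Y$ is essential. This proves (5).

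Every scope occupies exactly one tuple of positions, and the gaps $g_1,\dots,g_k$ determine the tuple. Summing (5), the expected size of the range is at most
$$\mathrm{NRD}(T)\sum_{k=1}^r\ \sum_{g_1,\dots,g_k=1}^n\frac1{g_1\cdots g_k}\ =\ \mathrm{NRD}(T)\sum_{k=1}^rH_n^k.\qquad∎$$

*Remark.* The range includes the outputs on all assignments. It is therefore harmless that the assignments proposed by SWL depend on the random order through earlier answers.

## 6 Upper and Lower Bounds

Running SWL with `FirstScope` gives our main result. The lower bound is that of [3]; we include its short proof to cover randomized learners.

**Theorem 3.** *For every bias $B$,*
$$d\ \le\ R(B)\ \le\ 2dH_m+\big(r\lceil\log_2n\rceil+r+\kappa+2\big)\min\{r\,d\,H_n^r,\ \mathrm{CL}(B)\}.$$
*In particular, for every finite language $\Gamma$ of arity $r$,*
$$\mathrm{NRD}(B_{\Gamma,n})\ \le\ R(B_{\Gamma,n})\ \le\ O\big(\mathrm{NRD}(B_{\Gamma,n})\,\log^{r+1}n\big).$$

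*Proof.* The upper bound follows from Theorems 1 and 2, Claim 1, and $T\subseteq B$. For a fixed language, $\kappa=O(1)$ and $H_m=O(\log n)$.

For the lower bound, take a non-redundant set of size $d$. Its $2^d$ subsets are pairwise inequivalent, because the witnesses distinguish them. For fixed coins, a correct learner's answer sequences on these targets form a prefix-free binary code. Their average length is thus at least $d$. Averaging over the coins, some target needs at least $d$ queries in expectation. ∎

*Remark.* For every rational $\alpha\ge1$, there is a relation over a finite domain whose non-redundancy is $\Theta(n^\alpha)$ [6]. By Theorem 3, every such $n^\alpha$ is, up to logarithmic factors, the randomized query complexity of some language.

*Remark.* Some dependence on $\kappa$ is necessary. Let one variable range over the $\lfloor b/2\rfloor$-subsets of $[b]$, and let the unary constraint $c_i$ forbid the subsets containing $i$. Then $d\le b$. But the target $\{c_i:i\notin z\}$ allows only the value $z$, so learning includes an unstructured search among $\binom b{\lfloor b/2\rfloor}$ values.

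We next give a family of biases on which Theorem 3 improves polynomially on the chain-length bound. Use variables $x_0,x_1,\dots,x_n$ and fix $t\geq 1$. For each $t$-subset $Y\subseteq[n]$, choose a set $A_Y\subseteq D$ and define the constraint
$$c_Y:\qquad x_0\in A_Y\ \text{ and }\ x_i=x_0\text{ for all }i\in Y .$$
We call the set of all $c_Y$ a *hub bias*. It has arity $t+1$. Each scope contains only one candidate, so $\kappa\le2$.

**Claim 2.** *If the sets $A_Y$, viewed as unary constraints on $x_0$, have non-redundancy $d_0$, then the hub bias has non-redundancy at most $n+d_0$.*

*Proof.* Take a non-redundant subset, with a witness for each member. If the witness for $c_Y$ has $x_i\ne x_0$ for some $i\in Y$, then $x_i$ occurs in no other member. So there are at most $n$ members of this kind. For every remaining member $c_Y$, its witness has $x_0\notin A_Y$, and has $x_0\in A_{Y'}$ for all other members $c_{Y'}$. There are at most $d_0$ of these. ∎

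For example, number the $t$-subsets $1,\dots,m$, where $m=\binom nt$. Let $D=\{0,\dots,m\}$, and give the $j$-th subset the set $\{j,\dots,m\}$. These sets are nested, so $d\le n+1$. The constant assignment $j-1$ violates the $j$-th constraint and satisfies the earlier ones, so $\mathrm{CL}=\binom nt$. The chain-length bound is then of order $n^t\log n$, whereas Theorem 3 gives $O(n\log^{t+2}n)$.

Our last theorem shows that randomization is necessary in the first part of Theorem 3, and determines how much it can save.

**Theorem 4.**

(i) *For every bias with $m\ge2$,*
$$\mathrm{Det}(B)=O\big(d^2\log m\,(\log m+r\log n+\kappa)\big).$$

(ii) *For all sufficiently large $n$, there is a bias on $n+1$ variables, with arity $12$, $\kappa\le2$ and $d\le4n+1$, such that $\mathrm{Det}(B)>n(n-1)$.*

*Proof.* For part (i), we use a halving argument in the style of [11, 12]. For $N\subseteq B$, let $\mathrm{cl}(N)$ be the set of candidates implied by $N$, and call such sets *closed*. An inclusion-minimal equivalent subset of a network is non-redundant, so it has at most $d$ members. Hence there are at most $(m+1)^d$ closed sets.

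Maintain a family $\mathcal V$ of closed sets, initially all of them, and update it after each query $\mathrm{ask}(a,V)$.

- If the answer is "yes", delete the sets that contain a constraint violated by $a$.
- If it is "no", compute $K_Y$ as in Step 4, running `FirstScope` with any fixed order. Delete the sets that do not contain $K_Y$.

By (2), $\mathrm{cl}(T)$ is never deleted.

Proceed in phases. Suppose a phase starts with $|\mathcal V|=F\ge2$. At each moment, let $S$ be the set of candidates missing from at most $F/(4d)$ current members of $\mathcal V$. Let $U$ be the set of candidates that are neither implied by $S$ nor violated by an accepted full assignment. Within the phase, $S$ only grows and $U$ only shrinks. While $U\ne\emptyset$, query a solution $a$ of $S$ that violates as many members of $U$ as possible.

This assignment violates at least $|U|/d$ members. To see this, take an inclusion-minimal collection of solutions of $S$ that together violate all of $U$. Each violates a member of $U$ that the others satisfy. These members form a non-redundant set, so the collection has size at most $d$. It follows that at most $d\ln m+1$ proposals are accepted in the phase.

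If $a$ is rejected, it violates some $c\in K_Y$. Since $a$ satisfies $S$, we have $c\notin S$, so more than $F/(4d)$ sets are deleted. Thus at most $4d$ proposals are rejected in the phase.

The phase ends when $U=\emptyset$. At that point every member of $\mathcal V$ is contained in $\mathrm{cl}(S)$. Choose $S'\subseteq S$ equivalent to $S$, with $|S'|\le d$. At most $F/4$ members of $\mathcal V$ miss an element of $S'$. Any other member contains $\mathrm{cl}(S')=\mathrm{cl}(S)$, and so equals it. Therefore
$$|\mathcal V|\le F/4+1\le 3F/4.$$
After $O(d\log m)$ phases only $\mathrm{cl}(T)$ remains. Each phase makes $O(d(\log m+r\log n+\kappa))$ queries, which proves (i).

For part (ii), put $Q=n(n-1)$ and $M=n^8$. In Appendix A we construct a domain $D$ and $n^5$ *colors*, each of which accepts some values in $D$ and rejects the rest. We also assign a color to every $11$-subset of $[n]$. The construction has three properties.

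- **(a)** The colors, viewed as unary constraints, have non-redundancy at most $3n+1$. Every value is rejected by some color.
- **(b)** Given up to $Q$ values one at a time, one can respond to each with a color that rejects it, in such a way that some value is accepted by all the responses.
- **(c)** For any $X,X_1,\dots,X_Q\subseteq[n]$, if at least $M$ of the $11$-subsets of $X$ lie in no $X_i$, then every color occurs among those subsets.

Take the hub bias with $t=11$ in which $A_Y$ is the set of values accepted by the color of $Y$. By (a) and Claim 2, $d\le4n+1$.

We describe an adversary for the first $Q$ queries of a deterministic learner. It keeps a set $P$ of planted constraints and a list of *cleared* subsets of $[n]$, both initially empty. An $11$-subset is *free* if it lies in no cleared set.

A query that omits $x_0$ contains no scope, and is answered "yes". Otherwise, let $z$ be the value of $x_0$, and let $X$ be the set of indices of the other assigned variables. The adversary uses the first rule that applies.

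1. If the query violates a constraint of $P$ whose scope it contains, answer "no".
2. If $X$ contains fewer than $M$ free subsets, answer "yes" and clear $X$.
3. Use (b) to choose a color that rejects $z$. By (c), some free $Y\subseteq X$ has this color. Add $c_Y$ to $P$ and answer "no".

The final $P$ is consistent with every answer. Each "no" is explained by a planted constraint. Each "yes" was correct for $P$ at the time, and no constraint planted later lies inside the cleared set.

By (b), some value $z^*$ is accepted by all planted colors, so the constant assignment $z^*$ is a solution of $P$. Each use of Rule 2 destroys fewer than $M$ free subsets. For large $n$ we have $\binom n{11}\ge n^{10}\ge(Q+1)M$, so at least $M$ free subsets remain. By (a), and by (c) with $X=[n]$, some free $Y$ has a color that rejects $z^*$.

Since $Y$ is free, $P\cup\{c_Y\}$ is also consistent with every answer. It is not equivalent to $P$, because it excludes the constant assignment $z^*$. So the learner cannot stop correctly within $Q$ queries. ∎

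## 7 Future Work

Theorem 3 leaves a gap of $O(\log^{r+1}n)$. One logarithm is sometimes necessary. Boolean linear equations on three variables have non-redundancy $O(n)$, but they define $2^{\Omega(n\log n)}$ different solution sets. We do not know whether the power of the logarithm must grow with the arity.

The bias in Theorem 4(ii) has a domain that grows with $n$. For deterministic learners and a fixed finite language, our results and those of [3] place the complexity between $\mathrm{NRD}$ and $\min\{\mathrm{NRD}^2,\mathrm{CL}\}$, up to logarithmic factors. That case remains open.

## A Details for the proof of Theorem 4(ii)

Let $D=[n]^n$, and write $z_{<j}=(z_1,\dots,z_{j-1})$. We label the prefixes so that two strings rarely have matching labels after they diverge, as in a tree code [16].

**Claim 3.** *There are labels $f(u,i)\in[n^3]$, for all strings $u$ over $[n]$ of length less than $n$ and all $i\in[n]$, with the following property. If $z,z'\in D$ first differ at position $j$, then fewer than $2n$ pairs $(l,i)$ with $j<l\le n$ satisfy $f(z_{<l},i)=f(z'_{<l},i)$.*

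*Proof.* Choose the labels independently and uniformly. Fix $z\neq z'$. For $l>j$, the prefixes $z_{<l}$ and $z'_{<l}$ differ. So there are at most $n^2$ equalities to consider, each has probability $n^{-3}$, and they involve disjoint pairs of labels. The probability that at least $2n$ of them hold is at most $(n^2)^{2n}n^{-6n}=n^{-2n}$. There are fewer than $n^{2n}$ pairs $z\ne z'$, so a union bound finishes the proof. ∎

The colors are the triples $(j,i,s)\in[n]\times[n]\times[n^3]$, and we call $j$ the *level*. The color $(j,i,s)$ accepts $z$ if and only if
$$z_j\ne i\quad\text{and}\quad f(z_{<j},i)=s .$$

**Claim 4.** *The colors satisfy (a) and (b).*

*Proof.* For (a), the color $(1,z_1,1)$ rejects $z$. Now take a non-redundant set $\mathcal C$ of at least two colors, with a witness for each. Every color in $\mathcal C$ rejects its own witness and accepts all the others. Let $j$ be the first position at which the witnesses do not all agree.

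- A color of level less than $j$ treats all witnesses in the same way, so $\mathcal C$ contains no such color.
- Let $u$ be the common prefix of length $j-1$. A color $(j,i,s)\in\mathcal C$ accepts some witness, so $s=f(u,i)$. Thus $\mathcal C$ has at most $n$ colors of level $j$.
- Choose witnesses $z,z'$ with $z_j\ne z'_j$. All but two colors of $\mathcal C$ accept both. If $(l,i,s)$ is such a color and $l>j$, then $f(z_{<l},i)=s=f(z'_{<l},i)$. By Claim 3, there are at most $2n-1$ of these.

In total, $|\mathcal C|\le n+(2n-1)+2=3n+1$.

For (b), keep a prefix $u$, initially empty, and a set $I$, initially $[n]$. Call a string *alive* if it extends $u$ and its next symbol lies in $I$. We maintain that the alive strings are exactly those accepted by all responses so far.

If the given value $z$ is not alive, repeat an earlier response that rejects it. If it is alive, put $j=|u|+1$ and respond with $(j,z_j,f(u,z_j))$. Among alive strings, this rejects exactly those whose $j$-th symbol is $z_j$, so we delete $z_j$ from $I$. When one symbol remains in $I$, append it to $u$ and reset $I=[n]$. This does not change the alive set.

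Each of the $n$ positions allows $n-1$ deletions. Hence we can give $n(n-1)=Q$ responses, and at least one string is accepted by all of them. ∎

**Claim 5.** *For large $n$, some coloring of the $11$-subsets of $[n]$ satisfies (c).*

*Proof.* Color the subsets independently and uniformly. A fixed family of at least $M=n^8$ subsets misses a fixed color with probability at most $(1-n^{-5})^M\le e^{-n^3}$. There are $n^5$ colors, and at most $2^{n(Q+1)}\le2^{n^3}$ choices of $X,X_1,\dots,X_Q$. So (c) fails with probability at most $n^5(2/e)^{n^3}$, which is less than $1$ for large $n$. ∎
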